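# How Many True Labels Does a Bandit Learner Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the label space is unbounded, some classes are online learnable with full information but not with bandit feedback. We ask how many true labels it takes to close this gap. The learner receives bandit feedback on a realizable stream and may request the true label at most $m$ times. For every class and every $m$, we determine the optimal expected number of mistakes up to polylogarithmic factors in the horizon $T$. The possible rates form the infinite ladder $T,\ T^{1/2},\ T^{1/4},\ T^{1/8},\dots,\ 1$, and a combinatorial parameter selects the rung. In particular, we characterize learnability for every budget, extending the realizable characterization of Raman et al. (2024a) for $m=0$. Under sequential uniform convergence, our rates hold with no logarithmic factors. Without it, the rate can be $\Theta(\log T)$.

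## 1. Introduction

In online multiclass classification, a learner sees instances $x_1,\dots,x_T\in\mathcal X$ one at a time and predicts a label in $\mathcal Y$ for each. With *full information*, it is then shown the true label. With *bandit feedback* (Kakade et al., 2008), it is only told whether it was right. For finite $\mathcal Y$, the two models have the same learnable classes, and research has concentrated on the quantitative price of bandit feedback (Auer and Long, 1999; Daniely and Helbertal, 2013; Filmus et al., 2024; Erez et al., 2024).

For unbounded $\mathcal Y$, the models differ. A class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is learnable with full information exactly when its Littlestone dimension $\mathrm L(\mathcal H)$ is finite (Daniely et al., 2011; Hanneke et al., 2023), and the optimal regret is now known (Ashkezari and Ben-David, 2026). Raman et al. (2024a) proved that bandit learnability requires exactly one more condition, that $C_{\mathcal H}=\sup_x|\{h(x):h\in\mathcal H\}|$ be finite. They also showed that bandit learnability implies sequential uniform convergence (SUC), and that the converse fails.

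Their separating class consists of infinitely many functions on a single point. Bandit feedback cannot learn it, yet one true label identifies the target. This suggests measuring how far a class is from bandit learnability by counting true labels. *How many true labels does a bandit learner need, and what does each further label buy?*

Let $M_m(T,\mathcal H)$ be the minimax expected number of mistakes on realizable streams, for a bandit learner that may request the current label at most $m$ times. The two extremes are understood. For $m=0$, the result of Raman et al. (2024a) makes this quantity either bounded or linear. For $m\ge \mathrm L(\mathcal H)$ it is bounded, since the learner can run the Standard Optimal Algorithm and request after each mistake. To our knowledge, the budgets in between have not been studied. We first locate the threshold for learnability. It is the dimension $\mathrm L_\infty(\mathcal H)$, the largest depth at which $\mathcal H$ shatters Littlestone trees of every arity.

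**Theorem 1.** *For every class $\mathcal H$ and every $m\ge0$, the following are equivalent.*

1. *$M_m(T,\mathcal H)=o(T)$.*
2. *$M_m(T,\mathcal H)=\tilde O(\sqrt T)$.*
3. *$\mathrm L(\mathcal H)<\infty$ and $\mathrm L_\infty(\mathcal H)\le m$.*

Here and below, asymptotics are in $T$ with $\mathcal H$ and $m$ fixed, and $\tilde O$ hides a power of $\log T$. The condition $\mathrm L_\infty(\mathcal H)=0$ says precisely that $C_{\mathcal H}<\infty$.

The dichotomy between bounded and linear rates fails for positive budgets. Suppose that the target outputs a bit at one unknown instance and its own name everywhere else. One request reveals everything, unless it lands on the special instance. By spreading the request over its first $n$ mistakes, the learner wastes it with probability about $1/n$, for a total cost of about $n+T/n$. With a second request in reserve, a wasted request costs only $\sqrt T$, and the same trade-off gives $T^{1/4}$. Our main result shows that this mechanism accounts for the exponent of every class. It uses the *corridor number* $s_m(\mathcal H)\in\{0,1,2,\dots\}\cup\{\infty\}$ of Definition 7, with the convention $2^{-\infty}=0$.

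**Theorem 2.** *Let $|\mathcal H|\ge2$ and $\mathrm L(\mathcal H)<\infty$, and write $s_m=s_m(\mathcal H)$. For every $m\geq 0$,*
$$\Omega\big(T^{2^{-s_m}}\big)\le M_m(T,\mathcal H)\le\tilde O\big(T^{2^{-s_m}}\big).$$
*Moreover, a sequence $(s_m)_{m\ge0}$ arises from such a class if and only if*

- *(P1) $s_m\le\max\{s_{m+1}-1,\,0\}$ for all $m$;*
- *(P2) every finite $s_m$ is at most $m$;*
- *(P3) $s_m=\infty$ for all large $m$.*

By (P1), once the rate is sublinear, each further label takes at least a square root of it, up to logarithms.

SUC stops being necessary for learnability at $m=1$, because there is a class without SUC that has Littlestone dimension one (Hanneke et al., 2023, Example 1). It does, however, make the ladder exact.

**Theorem 3.** *If $|\mathcal H|\ge2$ and $\mathcal H$ has the SUC property, then $M_m(T,\mathcal H)=\Theta\big(T^{2^{-s_m}}\big)$ for every $m$. For such a class, the best deterministic learner makes $O(1)$ mistakes if $s_m=\infty$ and $\Theta(T)$ mistakes otherwise. In contrast, there is a class $\mathcal G$ with $\mathrm L(\mathcal G)\le4$ and $M_3(T,\mathcal G)=\Theta(\log T)$.*

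Section 3 proves the upper bounds. Section 4 proves the lower bounds and gives the examples.

The closest earlier models are label-efficient prediction (Helmbold and Panizza, 1997; Cesa-Bianchi et al., 2005), where unqueried rounds give no feedback, classification with feedback graphs (van der Hoeven et al., 2021), and bandits with best-action queries (Bacchiocchi et al., 2026). These works treat finitely many labels or actions. In apple tasting (Helmbold et al., 2000), the realizable rates are $1$, $\sqrt T$ and $T$ (Raman et al., 2024b). We borrow random requests from label-efficient prediction and random exploration from apple tasting. Our examples use private labels, in the manner of the Cantor class of Daniely et al. (2011).

## 2. Preliminaries

The sets $\mathcal X$ and $\mathcal Y$ are arbitrary. For a class $V\subseteq\mathcal Y^{\mathcal X}$, write $V(x)=\{h(x):h\in V\}$ and $V_{x,y}=\{h\in V:h(x)=y\}$.

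### 2.1 Online Learning with Label Requests

An oblivious adversary fixes a target $h^\star\in\mathcal H$ and instances $x_1,\dots,x_T$. Put $y_t=h^\star(x_t)$. In round $t$, the learner sees $x_t$, predicts $\hat y_t$, and is told whether $\hat y_t=y_t$. If it was wrong, it may *request* $y_t$ before the next round begins.

The learner knows $T$, may randomize, and makes at most $m$ requests on every run. We define $M_m(T,\mathcal H)$ as the infimum, over such learners, of the worst-case expected number of mistakes. Shorter streams can be padded, so we allow any length up to $T$.

**Definition 4.** A class $V$ *shatters a $k$-ary tree* of depth $0$ if it is nonempty. It shatters one of depth $d+1$ if there are an instance $x$ and $k$ distinct labels $y$ for which $V_{x,y}$ shatters one of depth $d$. The Littlestone dimension $\mathrm L(V)$ is the supremum of the depths attained for $k=2$. The dimension $\mathrm L_\infty(V)$ is the supremum of the depths attained for every $k$. We set $\mathrm L(\emptyset)=-1$.

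Thus $\mathrm L_\infty$ is the limit of the list Littlestone dimensions of Moran et al. (2023). It is a finitary form of the infinitely branching local rank of Shelah (1990).

**Theorem 5** (Raman et al., 2024a, building on Auer and Long, 1999). *If $C_{\mathcal H}\le k$ and $\mathrm L(\mathcal H)\le D$, then a deterministic bandit learner makes $O(Dk\log k)$ mistakes on every realizable stream.*

### 2.2 Uniform Convergence

The sequential graph dimension $\mathrm{SG}(V)$ is the Littlestone dimension of the loss class $\{(x,y)\mapsto\mathbf 1\{h(x)\ne y\}:h\in V\}$. We use SUC only through the following equivalence.

**Theorem 6** (Hanneke et al., 2023). *A class $\mathcal H$ has the SUC property if and only if $\mathrm{SG}(\mathcal H)<\infty$.*

We also need three standard facts (Littlestone, 1988; Daniely et al., 2011; Hanneke et al., 2023). In the first two, $V$ is nonempty and the dimension in question is finite.

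- **(F1)** For each $x$, at most one label satisfies $\mathrm L(V_{x,y})=\mathrm L(V)$. We write $\mathrm{SOA}(V,x)$ for this label. If there is none, or if $V=\emptyset$, then $\mathrm{SOA}(V,x)$ is a fixed default label.
- **(F2)** If $\mathrm{SG}(V_{x,y})=\mathrm{SG}(V)$, then $\mathrm{SG}(V\setminus V_{x,y})<\mathrm{SG}(V)$. This is (F1) for the loss class.
- **(F3)** $\mathrm L(V)$ is at most $\mathrm{SG}(V)$, and at most the mistake bound of any deterministic full-information learner. Every randomized full-information learner makes at least $\min\{T,\mathrm L(V)\}/2$ expected mistakes on some realizable stream.

### 2.3 Obstacles

An adversary has two ways to use up a request. A *fan* repeats an instance whose label cannot be guessed. A *corridor* shows a sequence of such instances and hides a two-way fork at a random position, in the hope that the request lands there.

**Definition 7.** Fix a *width* $k\ge2$. For integers $d,s\geq0$, we define finite classes called *$(d,s)$-obstacles* by induction on the depth $d$. A $(0,s)$-obstacle is a class with one hypothesis. A $(d+1,s)$-obstacle is a union $W_1\cup\dots\cup W_k$ of one of two kinds.

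- *Fan.* Each $W_i$ is a $(d,s)$-obstacle, and there are an instance $\xi$ and distinct labels $v_1,\dots,v_k$ with $W_i(\xi)=\{v_i\}$.
- *Corridor* (only for $s\ge1$). There are instances $\xi_1,\dots,\xi_k$ such that each pair $(\xi_i,W_i)$ is a *fork*. This means that $W_i=W_i^0\cup W_i^1$ for two $(d,s-1)$-obstacles with $W_i^b(\xi_i)=\{v_i^b\}$ and $v_i^0\ne v_i^1$. In addition,
$$W_i(\xi_j)\cap W_{i'}(\xi_j)=\emptyset\qquad\text{whenever } j<i<i'.\tag{1}$$

The depth-$d$ obstacles used are called the *parts*. The *corridor number* $s_m(\mathcal H)$ is the least $s$ such that $\mathcal H$ contains an $(m+1,s)$-obstacle of every width. It is $\infty$ if there is no such $s$.

There are no obstacles with $s<0$. A $(d,s)$-obstacle is also a $(d,s+1)$-obstacle, has at most $(2k)^d$ hypotheses, and contains $(d,s)$-obstacles of all smaller widths.

For $s\ge d$ the notion does not depend on $s$, so we also allow $s=\infty$, with $\infty-1=\infty$. Then, in all cases, there is a width at which $\mathcal H$ contains no $(m+1,s_m(\mathcal H)-1)$-obstacle.

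**Lemma 8.** *We have $s_m(\mathcal H)=0$ if and only if $\mathrm L_\infty(\mathcal H)>m$. Every class satisfies (P1) and (P2), and $s_m(\mathcal H)=\infty$ whenever $m\ge\mathrm L(\mathcal H)$.*

*Proof.* Containing a $(d,0)$-obstacle of width $k$ is the same as shattering a $k$-ary tree of depth $d$. This gives the first claim. By induction, every obstacle of depth $d$ has Littlestone dimension at least $d$, which gives the last.

For (P1), we show that a $(d+1,s)$-obstacle contains a $(d,\max\{s-1,0\})$-obstacle of the same width. This is clear for $d=0$. For a corridor, take any part. For a fan, apply the induction hypothesis to every part.

For (P2), an obstacle of depth $1$ and width $k+1$ takes at least $k$ values at some instance. In the corridor case this follows from (1) with $j=1$. It therefore contains a $(1,0)$-obstacle of width $k$. By induction, every obstacle of depth $m+1$ and width $k+1$ contains an $(m+1,m)$-obstacle of width $k$. ∎

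## 3. Excluding Obstacles is Sufficient for Learning

Throughout this section we are in one of two cases:

- **(a)** $\mathrm{SG}(\mathcal H)\le D$, and we put $\lambda=1$;
- **(b)** $\mathrm L(\mathcal H)\le D$, and we put $\lambda=\ln(eT)$.

The learner keeps a version space $V$, initially $\mathcal H$. After every round it removes the hypotheses that contradict the feedback, whether that feedback was positive or negative. In case (b) it may also *discard* further hypotheses. A fork $(\xi,W)$ is *alive* if $W\subseteq V$.

The main difficulty comes from rounds in which a request could return either of two labels that the learner cannot afford to receive. A single prediction excludes only one of them. The first lemma shows that, in the absence of corridors, such rounds can be handled without requests.

**Lemma 9.** *Let $\mathcal F$ be a family of forks in $\mathcal H$, each with at most $N$ hypotheses, such that no sequence of $k$ of them satisfies (1). There is a subroutine that makes no requests and may be called in any adaptively chosen rounds $t$ in which some alive fork of $\mathcal F$ has instance $x_t$. It makes at most $B\lambda^B$ mistakes, where $B=B(k,N,D)$. In case (a), it is deterministic and discards nothing. In case (b), it discards $h^\star$ with probability at most $1/T$.*

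*Proof.* Let $\dim$ denote $\mathrm{SG}$ in case (a) and $\mathrm L$ in case (b). List the hypotheses of each fork as an $N$-tuple, with repetitions if needed. For a nonempty family $\mathcal U\subseteq\mathcal F$, let $\mathcal U[c]$ be the class of $c$-th entries of its forks. The *level* of $\mathcal U$ is
$$\sum_{c=1}^N\dim\mathcal U[c]\in\{0,\dots,ND\}.$$
A label $y$ is *heavy* for $\mathcal U$ at $x$ if $\dim(\mathcal U[c]_{x,y})=\dim\mathcal U[c]$ for some $c$. By (F1) or (F2), at most $N$ labels are heavy at $x$. Let $Q\geq1$ be an integer, equal to $1$ in case (a) and chosen below in case (b).

*The subroutine.* We grow a rooted tree of *cells*. Each cell is a fixed nonempty subfamily of $\mathcal F$. The root is $\mathcal F$, and each child is a subfamily of its parent with strictly smaller level.

When called, choose an alive fork with instance $x_t$. Choose a cell $\mathcal U$ that contains this fork while none of its children does. We say that $\mathcal U$ *handles* the round. Predict a heavy label for $\mathcal U$ at $x_t$, chosen by a fixed rule in case (a) and uniformly at random in case (b). If there is no heavy label, predict the default label. After the feedback, apply three rules.

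1. If the alive forks of $\mathcal U$ form a nonempty family of smaller level than $\mathcal U$, add this family as a child. In that event, or if no fork of $\mathcal U$ is alive, $\mathcal U$ is *closed*. A closed cell never handles another round.
2. After a mistake, let $(\xi_1,W_1),\dots,(\xi_i,W_i)$ be the forks chosen in the mistakes handled by $\mathcal U$ so far. Consider each $j<i$, each $c\in[N]$, and each $y\in W_i(\xi_j)$ that is not heavy at $\xi_j$. Add as a child the family of forks in $\mathcal U$ whose $c$-th entry maps $\xi_j$ to $y$, if it is nonempty. Its level is smaller because $y$ is not heavy.
3. In case (b), after a mistake, every $h\in V$ whose label at $x_t$ is heavy receives a *mark* from $\mathcal U$. A hypothesis with $Q$ marks from one cell is discarded.

*Counting mistakes.* Fix a cell and number its mistakes as in rule 2. Say that $j$ *blocks* $i'$ if $j<i'$ and $W_{i'}(\xi_j)$ contains a label that is heavy at $\xi_j$.

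Suppose that $j<i<i'$ and $y\in W_i(\xi_j)\cap W_{i'}(\xi_j)$. Then $y$ is heavy at $\xi_j$, since otherwise fork $i'$ would lie in a child created at mistake $i$. So $j$ blocks $i'$. Consequently, any set of indices in which none blocks another satisfies (1).

Each index is blocked by at most $N(Q-1)$ others. In case (a), a wrong prediction of a heavy label closes the cell by (F2), so no index is blocked. In case (b), each index that blocks $i'$ gave a mark to a member of $W_{i'}$. All these members had fewer than $Q$ marks from the cell when fork $i'$ was chosen, because it was alive.

Suppose the cell made $P=kNQ$ mistakes. Select the last index, delete it together with its blockers, and repeat. This selects $k$ indices of which none blocks another, contrary to the assumption on $\mathcal F$. So each cell makes fewer than $P$ mistakes and has at most $1+P^2N^2$ children. The tree has depth at most $ND$, and hence at most $Z=(2+P^2N^2)^{ND}$ cells. The total number of mistakes is at most $PZ$.

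*The target survives in case (b).* Call a round *risky* if $y_t$ is one of at least two heavy labels for the handling cell. The target is marked only in risky rounds. Given the past, the prediction in a risky round is right with probability at least $1/N$.

A right prediction in a risky round closes the cell. Indeed, take a heavy label $y'\ne y_t$ and a coordinate $c$ that witnesses its heaviness. Then (F1) gives $\mathrm L(\mathcal U[c]_{x_t,y_t})<\mathrm L(\mathcal U[c])$.

Thus, for each $z\le Z$, the $z$-th cell created gives $h^\star$ as many as $Q$ marks with probability at most $e^{-Q/N}$. Since $Z$ is polynomial in $Q$, some $Q=O_{k,N,D}(\lambda)$ satisfies $Ze^{-Q/N}\le1/T$. ∎

We now describe the learner, by recursion on the budget. Fix a width $k$ for all obstacles. Let $m\ge1$ and $1\le s\le\infty$, and suppose that $\mathcal H$ contains no $(m+1,s-1)$-obstacle. At the start of round $t$, call a label $y$

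- *bad* if $V_{x_t,y}$ contains an $(m,s-1)$-obstacle;
- *fatal* if $V_{x_t,y}$ contains an $(m,s-2)$-obstacle.

Fewer than $k$ labels are bad, since $k$ of them would give a forbidden fan. Let $\mathcal F$ be the family of forks in $\mathcal H$ made of two $(m,s-2)$-obstacles. No $k$ of them satisfy (1), since they would give a forbidden corridor. So Lemma 9 applies with $N=2(2k)^m$, and its subroutine can be called whenever two labels are fatal.

> **Algorithm 1.** Set $n=T^{2^{-s}}$. In round $t$:
>
> 1. If at least two labels are fatal, predict with the subroutine of Lemma 9 and end the round.
> 2. Otherwise the round is *ordinary*. Let $a_t$ be the fatal label if there is one, and $\mathrm{SOA}(V,x_t)$ if not. Let $\Lambda_t$ be the set of bad labels other than $a_t$. If $\Lambda_t\ne\emptyset$, decide by Lemma 10 whether to *flag* the round.
> 3. In a flagged round, with probability $1/2$, *explore*: predict a uniform label from $\Lambda_t$ and end the round.
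> 4. Otherwise predict $a_t$. If this is wrong, the round is a *miss*. After a miss, with probability $1/n$, request $y_t$ and pass the rest of the stream to a learner for $V_{x_t,y_t}$ with budget $m-1$.

The *first phase* lasts until a request is made, $h^\star$ is discarded, or the stream ends. Call an ordinary round *listed* if $y_t\in\Lambda_t$. Within the first phase, let

- $G$ be the number of misses,
- $U$ be the number of unflagged listed rounds,
- $R$ be the number of flagged rounds in which $a_t$ is predicted and is right.

**Lemma 10.** *There is a flagging rule such that, on every run, $U+R\le D$ in case (a), and $U\ln2+R/n\le D\ln(Tk+1)+G/n$ in case (b).*

*Proof.* In case (a), flag when $\mathrm{SG}(V_{x_t,a_t})<\mathrm{SG}(V)$. Each round counted by $R$ then lowers $\mathrm{SG}(V)$. By (F2), so does each round counted by $U$. Case (b) is proved in Appendix A. ∎

**Proposition 11.** *Let $m\ge0$ and $s\in\{0,1,\dots\}\cup\{\infty\}$. If $\mathcal H$ contains no $(m+1,s-1)$-obstacle of width $k$, then*
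$$M_m(T,\mathcal H)\le A\lambda^A\,T^{2^{-s}},\qquad A=A(m,k,D).$$
*In case (a) with $s=\infty$, a deterministic learner attains this bound.*

*Proof.* The case $s=0$ is trivial. For $s\geq 1$ we use induction on $m$. If $m=0$, there is no fan of depth one, so $C_{\mathcal H}<k$ and Theorem 5 applies. If $m\ge1$, we run Algorithm 1. It never exceeds its budget. The event that it discards $h^\star$ before the first request contributes at most one expected mistake.

*Mistakes in the first phase.* Each miss ends the phase with probability $1/n$, so $\mathbb EG\le n$. Lemma 10 then gives $\mathbb EU=O(\lambda)$ and $\mathbb ER=O(n\lambda)$, with constants depending on $k$ and $D$.

In a flagged round, exploring and predicting $a_t$ are equally likely. The expected number of explorations is therefore at most $\mathbb E[R+G]$. So the phase has at most $B\lambda^B+\mathbb ER+2n$ expected mistakes.

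*Requests in listed rounds.* At most $D+1$ explorations succeed. A success in a round with no fatal label lowers $\mathrm L(V)$, by (F1). A success in a round with a fatal label restricts $V$ to a label that is not fatal, and after that no label is ever fatal again.

A flagged listed round yields a successful exploration with probability at least $1/(2k)$. The expected number of such rounds is thus at most $2k(D+1)$. Hence the phase ends with a request in a listed round with probability at most
$$\frac{\mathbb EU+2k(D+1)}{n}=O(\lambda/n).$$

*Mistakes after the request.* Condition on a history that ends the first phase with a request. The remaining stream is fixed and is realizable by $V_{x_t,y_t}$. Put $A'=A(m-1,k,D)$. Since $y_t\neq a_t$, the label $y_t$ is not fatal. The induction hypothesis with parameter $s-1$ therefore bounds the remaining mistakes by $A'\lambda^{A'}n^2$. If the round is not listed, then $y_t$ is not bad either, and we use parameter $s$ to get $A'\lambda^{A'}n$.

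The expected total is at most
$$1+B\lambda^B+O(n\lambda)+A'\lambda^{A'}\big(n+O(\lambda/n)\,n^2\big)\le A\lambda^An$$
for a suitable $A$.

If $s=\infty$, bad and fatal labels coincide, so every $\Lambda_t$ is empty. Also $n=1$. In case (a), the learner then uses no randomness. ∎

Taking $s=s_m(\mathcal H)$ proves the upper bounds for general classes in Theorem 2 and for SUC classes in Theorem 3. Together with Lemma 8, it proves $(3)\Rightarrow(2)$ in Theorem 1. The implication $(2)\Rightarrow(1)$ is trivial.

## 4. Excluding Obstacles is Necessary for Learning

The *blind run* of a deterministic learner on a sequence of instances is the run in which every prediction is reported wrong, stopped at the first request.

**Proposition 12.** *Let $d,\tau\ge1$ and $s\geq0$ be integers, and let $W$ be a $(d,s)$-obstacle of width $k\ge4\tau^2$. There is a finitely supported distribution $\mathcal D_W$ on streams of length at most $2d\tau$, each realizable by $W$, on which every deterministic learner with at most $d-1$ requests makes at least $16^{-d}\tau^{2^{-s}}$ expected mistakes. Moreover, each such learner makes at least $\tau$ mistakes on some stream of length at most $2d\tau$ that is realizable by $W$.*

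*Proof.* We use induction on $d$. If $d=1$, then $|W(\xi)|\ge k-1\ge2\tau$ for some $\xi$. Repeat $\xi$ for $\tau$ rounds, with one label drawn uniformly from $W(\xi)$. With probability at least $1/2$, the blind run never predicts this label, and the learner makes $\tau$ mistakes. Now let $d\ge2$.

*Fan.* Draw $i\in[k]$ uniformly. Present $\tau$ copies of $(\xi,v_i)$, followed by a stream from $\mathcal D_{W_i}$. With probability at least $1/2$, the blind run on these copies never predicts $v_i$, and so it is the actual run. The learner then either makes $\tau$ mistakes or enters the second stream with at most $d-2$ requests. The induction hypothesis gives at least $\frac12\cdot16^{-(d-1)}\tau^{2^{-s}}$ expected mistakes.

*Corridor.* Put $n=\lceil\tau^{2^{-s}}\rceil\le\tau$, and take $n+1$ consecutive blocks of $2n$ indices in $[k]$. Independently draw

- a uniform index $i_t$ from block $t$, for each $t\le n+1$;
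- a uniform bit $b$;
- a time $J$ that equals $n+1$ with probability $1/2$ and is otherwise uniform on $[n]$.

Then draw a stream $S$ from the distribution for the part $W^b_{i_J}$, and let $h\in W^b_{i_J}$ realize it. Present $\xi_{i_1},\dots,\xi_{i_J}$ labeled by $h$, followed by $S$.

Consider the blind run on $\xi_{i_1},\dots,\xi_{i_n}$. Its prediction $\hat y_t$ depends only on $i_1,\dots,i_t$. By (1), it belongs to $W_i(\xi_{i_t})$ for at most one index $i>i_t$. That index is among $i_{t+1},\dots,i_{n+1}$ with probability at most $1/(2n)$. So, with probability at least $1/2$, all predictions of the blind run satisfy
$$\hat y_t\notin W_{i_u}(\xi_{i_t})\qquad\text{for every }u>t.\tag{2}$$
Fix indices for which (2) holds. If the blind run makes no request, then on the event $J=n+1$ the learner makes $n$ mistakes. This gives at least $n/2$ in expectation.

Suppose instead that the blind run requests in round $\rho\le n$. With probability at least $1/(4n)$, we have $J=\rho$ and $v^b_{i_\rho}\ne\hat y_\rho$. By (2), the actual run then follows the blind run, whichever $h$ and $S$ were drawn, and the request returns $v^b_{i_\rho}$. So the learner starts $S$ with at most $d-2$ requests, in a state that does not depend on $S$. Its expected number of mistakes is at least
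$$\frac{16^{-(d-1)}\,\tau^{2^{-(s-1)}}}{4n}\ge\frac{16^{-(d-1)}\,\tau^{2^{-s}}}{8}.$$
Multiplying by the probability of (2) completes the induction.

For the last assertion, repeat the induction with $n=\tau$. For a given deterministic learner, the favorable events above are nonempty. We choose an outcome in them instead of drawing one, and in every case the learner makes $\tau$ mistakes or loses a request. ∎

A randomized learner is a mixture of deterministic ones. So, whenever $s_m=s_m(\mathcal H)$ is finite,
$$M_m(T,\mathcal H)\ge16^{-(m+1)}\Big\lfloor\frac{T}{2m+2}\Big\rfloor^{2^{-s_m}},$$
and deterministic learners make $\Omega(T)$ mistakes. If $s_m=\infty$ and $|\mathcal H|\geq2$, then (F3) gives $M_m(T,\mathcal H)\ge1/2$. This proves the remaining bounds in terms of $s_m$ in Theorems 2 and 3. With Lemma 8 and (F3), it also proves $(1)\Rightarrow(3)$ in Theorem 1.

It remains to construct the examples. In them, every hypothesis has a *name*, which is a label of its own, distinct from all other labels used.

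**Example 1.** For $p,q\ge0$, the class $\mathcal H_{p,q}$ has one hypothesis for each tuple
$$\big(w_1,\dots,w_p,\ (i_1,b_1),\dots,(i_q,b_q),\ z\big)\in\mathbb N^p\times(\mathbb N\times\{0,1\})^q\times\mathbb N.$$
The instances are $\alpha_e$ for $e\in[p]$, $\beta_{e,i}$ for $e\in[q]$ and $i\in\mathbb N$, and one further instance $*$. The hypothesis outputs $w_e$ at $\alpha_e$, the bit $b_e$ at $\beta_{e,i_e}$, and its name everywhere else.

The *sum* of several such classes is their union over disjoint copies of their domains, with all names distinct. Each hypothesis outputs its name outside its own domain.

**Lemma 13.** *Every sequence $(\sigma_m)$ satisfying (P1)–(P3) equals $(s_m(\mathcal H))$ for some class $\mathcal H$ with the SUC property.*

*Proof.* We first show that
$$s_m(\mathcal H_{p,q})=\begin{cases}\max\{m-p,0\}&\text{if }m\le p+q,\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$

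To learn the loss class, answer "$h(x)\ne y$" unless the past forces equality. Each mistake reveals a new $w_e$, a new pair $(i_e,b_e)$, or the name. So $\mathrm L\le\mathrm{SG}\le p+q+1$, and Lemma 8 gives the second case of (3).

Fixing every coordinate except $z$ leaves $(1,0)$-obstacles of all widths at $*$. Freeing a coordinate $w_e$ adds a fan at $\alpha_e$. Freeing a pair $(i_e,b_e)$ adds a corridor on $\beta_{e,1},\dots,\beta_{e,k}$, whose $i$-th fork has $i_e=i$. Condition (1) holds because the labels involved are names. Hence $s_{p+j}\le j$ for $0\le j\le q$.

Conversely, a fan of width $3$ and depth at least $2$ needs three labels at one instance that are not names. It must therefore use some $\alpha_e$, which cannot be used again inside its parts. So $\mathrm L_\infty\le p+1$, and $s_{p+1}\ge1$. Now (P1) yields (3).

Next consider a sum of $g$ such classes. The same learner shows that its $\mathrm{SG}$ is finite. We claim that its corridor numbers are the pointwise minimum of those of the summands. For a single summand, the added instances only duplicate $*$, so they change nothing. For $m=0$, all these numbers vanish.

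In an obstacle of depth at least $2$, every part has two hypotheses that agree at the part's instance $\xi$ or $\xi_i$. The part therefore lies in the summand that owns this instance. Thus a fan lies in one summand, and a corridor of width $gk$ contains a corridor of width $k$ in one summand. Since there are finitely many summands, the claim follows.

If every $\sigma_m$ is infinite, take a class with two hypotheses. Otherwise, take the sum of $\mathcal H_{u-\sigma_u,\sigma_u}$ over the finitely many $u$ with $\sigma_u<\infty$. By (3), its $m$-th corridor number is $\min_{u\ge m}\max\{\sigma_u-(u-m),0\}$. By (P1), this equals $\sigma_m$. ∎

Lemmas 8 and 13 complete the proof of Theorem 2. The last example shows why Lemma 9 needs logarithms in case (b). It contains a structure that acts like a corridor, but that random guessing destroys with constant probability in each round.

**Example 2.** A *key* is a triple $(\omega,j,a)$ with $\omega:\mathbb N\to\{0,1\}^2$, $j\in\mathbb N$ and $a\in\{+,-\}$. Let $\mathcal G$ be the sum of copies of $\mathcal H_{0,2}$, one for each key, extended to new instances $\gamma_1,\gamma_2,\dots$ as follows. A hypothesis with key $(\omega,j,a)$ and bits $\mathbf b=(b_1,b_2)$ outputs

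- the sign $a$ at $\gamma_j$;
- the pair $\mathbf b$ at each $\gamma_u$ with $u\ne j$ and $\omega(u)=\mathbf b$;
- its name at every other $\gamma_u$.

**Lemma 14.** *We have $\mathrm L(\mathcal G)\le4$ and $M_3(T,\mathcal G)=\Theta(\log T)$.*

The proof is in Appendix B, and it completes the proof of Theorem 3.

## 5. Discussion and Open Questions

Among classes of finite Littlestone dimension, the distance from bandit learnability is exactly $\mathrm L_\infty(\mathcal H)$ true labels. Beyond that threshold, each label at least halves the exponent of the mistake rate, and the corridor numbers give the exact exponent. These results concern realizable streams, oblivious adversaries and fixed budgets.

Several questions remain. Without SUC, we determine rates only up to a power of $\log T$. Which rates besides $1$ and $\log T$ occur when $s_m=\infty$? Is a logarithmic factor ever necessary when $0<s_m<\infty$?

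The constants in Lemma 9 grow very quickly with the width and the budget, and we have not optimized them. A polynomial dependence on the width would make the bounds informative for large finite label spaces. Finally, our learner may only ask about the current round. We do not know how the characterization changes if it may ask about earlier rounds.

## References

- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3), 1999.
- F. Bacchiocchi, M. Castiglioni, A. Marchesi, and F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.
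- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv preprint, 2024.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
- A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *COLT*, 2011.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran. The real price of bandit information in multiclass classification. arXiv:2405.10027, 2024.
- Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.
- S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2), 2000.
- D. P. Helmbold and S. Panizza. Some label efficient learning results. *COLT*, 1997.
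- D. van der Hoeven, F. Fusco, and N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. arXiv:2106.03596, 2021.
- S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.
- S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. arXiv:2303.15383, 2023.
- A. Raman, V. Raman, U. Subedi, I. Mehalel, and A. Tewari. Multiclass online learnability under bandit feedback. *ALT*, 2024a. arXiv:2308.04620.
- V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024b.
- S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, second edition, 1990.

## Appendix A. Proof of Lemma 10 in Case (b)

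We adapt the experts of Ben-David et al. (2009) to short lists of labels. The idea of raising the weights of experts whose advice went untested also appears in deterministic apple tasting (Chase and Mehalel, 2024).

An expert is a set $I\subseteq[T]$ with $|I|\le D$, together with a map $\phi:I\to[k]$. There are at most $(Tk+1)^D$ experts. Each keeps its own class $V'$, initially $\mathcal H$. In an ordinary round $t$, enumerate $\{a_t\}\cup\Lambda_t$ as $z_1,\dots,z_k$, with repetitions if needed. If $t\in I$, the expert advises $z_{\phi(t)}$ and replaces $V'$ by $V'_{x_t,z_{\phi(t)}}$. Otherwise it advises $\mathrm{SOA}(V',x_t)$.

On every run, some expert advises $y_t$ in all ordinary rounds with $y_t\in\{a_t\}\cup\Lambda_t$. To find it, scan these rounds in order. Whenever $\mathrm{SOA}(V',x_t)\neq y_t$, add $t$ to $I$ and let $\phi(t)$ point to $y_t$. Each addition keeps $h^\star$ in $V'$ and lowers $\mathrm L(V')$, so $|I|\le D$.

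All weights start at $1$. Flag a round if the experts advising a label in $\Lambda_t$ hold at least a $1/n$ fraction of the total weight. In a round counted by $R$, set their weights to zero. In an unflagged miss, double their weights.

The first update multiplies the total weight by at most $1-1/n$, and the second by at most $1+1/n$. The expert found above is never set to zero, and its weight doubles in every round counted by $U$. Therefore
$$2^U\le(Tk+1)^D\,e^{-R/n}\,e^{G/n}.$$
Taking logarithms proves the claim. ∎

## Appendix B. Proof of Lemma 14

*Littlestone dimension.* Consider four *facts* about the target: the pair $(j,a)$, the bit $b_1$, the bit $b_2$, and the name. Labels disclose facts as follows.

- A sign discloses $(j,a)$.
- A pair discloses both bits.
- A bit at an instance $\beta_{e,i}$ discloses $b_e$ and the whole key.
- A name discloses everything.

The *basic strategy* follows the target once its name is known. Before that, it predicts $a$ at $\gamma_j$ if $(j,a)$ is known, and otherwise predicts $\mathbf b$ at $\gamma_u$ if both bits are known. It predicts $b_e$ at $\beta_{e,i}$ if $b_e$ is known. In all other cases it predicts arbitrarily. It requests after every mistake.

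Every mistake discloses a new fact. With $f$ facts unknown, the strategy therefore makes at most $f$ mistakes and $f$ requests. In particular, $\mathrm L(\mathcal G)\le4$.

*Upper bound.* As soon as the learner knows more facts than it has spent requests, it can switch to the basic strategy and stay within three requests. Until then it acts as follows, with $n=\lceil24\ln T\rceil$.

During the first $n$ rounds, it answers each $\gamma$-instance with a uniform guess among the six signs and pairs, without requesting. A right guess allows the switch. At any other instance, and in any case in round $n+1$, it obtains the label with at most one request. This allows the switch unless the label is a sign. In that case all $n$ guesses have failed and $(j,a)$ is known.

The learner then predicts $a$ for as long as the instance is $\gamma_j$. Consider the first round with a different instance. If it is not a $\beta$-instance, its label is a pair or a name, and obtaining that label allows the switch.

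Otherwise the instance is $\beta_{e,i}$, in a copy whose key begins with some $\omega$. Among the first $n$ rounds, consider those with an instance $\gamma_u$ where $u\neq j$. Let $\mathbf c=(c_1,c_2)$ be a most frequent value of $\omega(u)$ over these rounds. Predict $1-c_e$, and request if wrong. A right prediction or a name allows the switch. In the remaining case, $b_e=c_e$ and $\omega$ belongs to the target's key. The learner then *assumes* that $\mathbf b\ne\mathbf c$, which determines the other bit, and switches. It never makes more than three requests, even if the assumption is false.

If $\mathbf b=\mathbf c$, then at least $n/4$ of the first $n$ labels are signs or pairs. On any stream with this property, all $n$ guesses fail with probability at most $(5/6)^{n/4}\le1/T$. So a false assumption is made with probability at most $1/T$, and the expected number of mistakes is at most $n+4$.

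*Lower bound.* Let $T$ be large and put $n=\lceil\frac12\ln T\rceil$. We use each of the following two random streams with probability $1/2$.

- *Stream I.* Take $\omega\equiv(0,0)$, $j=n+1$, $\mathbf b=(1,1)$ and $z$ uniform on $[2n]$, with the other coordinates fixed. Present $\gamma_1,\dots,\gamma_n$. Every label is the target's name.
- *Stream II.* Draw $j\in[n]$, $a$ and $\omega(1),\dots,\omega(2n)$ uniformly and independently, and set $\omega(u)=(0,0)$ for $u>2n$. By (3), the copy of $\mathcal H_{0,2}$ with this key contains $(3,2)$-obstacles of every width. Draw a stream $S$ for it from Proposition 12 with $\tau=\lfloor T/12\rfloor$, and let $h$ in this copy realize $S$. Present $\gamma_1,\dots,\gamma_j$ labeled by $h$, followed by $S$.

Fix a deterministic learner with three requests, and consider its blind run on $\gamma_1,\dots,\gamma_n$. If this run makes no request, then on Stream I the learner makes $n$ mistakes with probability at least $1/2$.

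Suppose that the blind run requests in round $\rho$. On Stream II, consider the event that

- $j=\rho$ and $a\ne\hat y_\rho$;
- $\omega(t)\ne\hat y_t$ for all $t<\rho$;
- no name predicted in the blind run belongs to a hypothesis with this $\omega$.

Given $\omega(1),\dots,\omega(n)$, the last condition fails with probability at most $n4^{-n}\le1/2$. So the event has probability at least $(3/4)^n/(4n)$.

On this event, the actual run follows the blind run for every hypothesis with the chosen key, and the request returns $a$. The learner thus starts $S$ with two requests, in a state that does not depend on $S$, and makes $\Omega(T^{1/4})$ expected mistakes. Since $(3/4)^n=\Omega(T^{-1/6})$, its expected total is $\Omega(T^{1/12}/\log T)$.

In both cases the learner makes $\Omega(\log T)$ expected mistakes. Averaging over deterministic learners completes the proof. ∎
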